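# STRICT COMPLEMENTARY SLACKNESS IN PROGRAMS WITH HÖLDER GRADIENTS

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara ([5], Theorem L) proved that if $f$ is a smooth function on a manifold with boundary in $R^n$, then for almost every $u$ no critical point of $f(x)-u\cdot x$ lies on the boundary. From this he derived the genericity of strict complementary slackness, due to Spingarn and Rockafellar [7], in the program

$$(Q^u_v)\qquad \text{minimize }\{f(x)-u\cdot x\ \text{ subject to }\ g(x)\le v\}.$$

These conclusions involve only first derivatives, but their proofs use at least two.

We determine how much smoothness is needed, apart from the borderline exponent. Let $n\ge2$, let $f,g\in C^{1,\alpha}$, and put

$$\alpha_n=\frac{\sqrt{8n^2-8n+1}-2n+1}{2n}.$$

If $\alpha>\alpha_n$, then for every $v$ and almost every $u$, strict complementary slackness holds at each local minimum where the active gradients are linearly independent. If $\alpha<\alpha_n$, it can fail at the unique global solution for a set of $(u,v)$ of positive measure, even with a single constraint whose gradient never vanishes. We have $\alpha_2=0.28\ldots$ and $\alpha_3=1/3$, and $\alpha_n$ increases to $\sqrt2-1$. For arbitrary critical points the threshold is instead $1-1/n$.

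Behind this is a geometric result. The gradient of a convex $C^{1,\alpha}$ function on $R^m$ maps every $C^{1,\beta}$ submanifold of dimension $d$, where $1\le d<m$, to a null set if

$$\alpha\,\frac{1+\beta}{1-\beta}>\frac dm .$$

It need not do so under the opposite strict inequality.

We treat local minima on a boundary (Theorem A); examples with fixed constraints (Theorem B) and variable constraints (Theorem C); arbitrary critical points (Theorem D); and the number of multipliers that can vanish simultaneously (Theorem E). The cases of equality in our thresholds are not decided.

The closest earlier results without $C^2$ hypotheses rely on additional structure. Drusvyatskiy and Lewis [4] prove generic nondegeneracy for convex and lower-$C^2$ functions, and Drusvyatskiy, Ioffe and Lewis [3] prove it for semi-algebraic problems. Our positive results assume only Hölder continuity of the gradients and regularity of the constraints at the point in question.

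## TABLE OF CONTENTS

- I. Basic Definitions and Notation
- II. Local Minima on a Boundary
  1. Two Inequalities
  2. The Volume Estimate
- III. Examples
  1. A Cantor Set of Perturbations
  2. Fixed Constraints
  3. Variable Constraints
- IV. Critical Points on a Boundary
- V. Equality and Inequality Constraints
- VI. Appendix

## I. Basic Definitions and Notation

Throughout, $0<\alpha<1$ and $0<\beta<1$. A map is of class $C^{1,\alpha}$ if its derivative is locally $\alpha$-Hölder. A $C^{1,\alpha}$ submanifold of $R^n$ is locally the graph of such a map. We write $|\cdot|$ for the Euclidean norm, $\operatorname{vol}$ for Lebesgue measure, $v_+$ for the componentwise positive part of $v$, and

$$f_u(x)=f(x)-u\cdot x .$$

The letter $C$ denotes positive constants that may change from line to line. The standard facts we use are stated in the Appendix.

**Definition.** Let $1\le k\le m\le n$ and $d=m-k$. Let $X\subseteq R^n$ be an $m$-dimensional $C^{1,\alpha}$ submanifold without boundary, and let $G:X\to R^k$ be a $C^1$ map having $0$ as a regular value. Put

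$$M=\{x\in X\mid G(x)\le0\},\qquad S=\{x\in X\mid G(x)=0\}.$$

If $S$ is a $C^{1,\beta}$ submanifold of $R^n$, we call $M$ a *corner of type $(m,d)$ and class $(\alpha,\beta)$*, with *edge* $S$.

For $k=1$, $M$ is a manifold with boundary $S$. For $x\in S$, let $\Pi_x$ be the orthogonal projection onto $T_xS$. Let $\pi_x$ be the orthogonal projection onto the $k$-dimensional space

$$H_x=T_xX\cap (T_xS)^\perp .$$

**Definition.** A pair $(x,u)\in S\times R^n$ is *degenerate* if $\nabla f(x)-u\perp T_xX$. It is a *degenerate minimum* if, in addition, $x$ is a local minimum of $f_u$ on $M$.

Degeneracy means that all $k$ constraints $G_i\le0$ are active and have zero multipliers (cf. [5], Proposition 11).

## II. Local Minima on a Boundary

**Theorem A.** *Let $M$ be a corner of type $(m,d)$ and class $(\alpha,\beta)$, and let $f\in C^{1,\alpha}(R^n)$. If*

$$\alpha(1+\beta)>\frac dm(1-\beta), \tag{1}$$

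*then for almost every $u\in R^n$ there is no degenerate minimum $(x,u)$.*

If $d=0$, then $S$ is countable, and the exceptional $u$ lie in countably many affine subspaces of dimension $n-m$. We therefore assume $d\ge1$.

### 1. Two Inequalities

Put $\theta=\alpha/(1+\alpha)$.

**Lemma 1.** *The set of degenerate minima is a countable union of bounded sets $\Gamma\subseteq S_0\times R^n$ with the following properties. The set $S_0\subseteq S$ is a compact Lipschitz graph over a subset of $R^d$, on which the estimates of Appendix (1) hold. For $(x,u),(\tilde x,\tilde u)\in\Gamma$ and $z\in S_0$, writing $\Delta x=\tilde x-x$ and $\Delta u=\tilde u-u$, we have*

$$\Delta u\cdot\Delta x\ge0, \tag{2}$$

$$|\pi_z\Delta u|\le C(\Delta u\cdot\Delta x)^\theta+\tfrac12|\Delta u| . \tag{3}$$

*Here $S_0$ and $C$ may depend on $\Gamma$.*

*Proof.* Fix $x_0\in S$. Since $DG(x_0)$ maps $H_{x_0}$ isomorphically onto $R^k$, this space has a basis of unit vectors $e_1,\dots,e_k$ such that every component of every $DG(x_0)e_i$ is negative. Choose $C_0\ge1$ with $|\pi_{x_0}\xi|\le C_0\max_i|\xi\cdot e_i|$ for all $\xi$, and put $\eta=1/(4C_0)$.

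Parametrize $X$ near $x_0$ by a $C^{1,\alpha}$ map $\phi$ on a ball about $0$ in $T_{x_0}X$, with $\phi(0)=x_0$ and $D\phi(0)$ the inclusion. Take the ball so small that on it $\|D\phi-D\phi(0)\|\le\eta$ and $D(G\circ\phi)e_i<0$. Choose a compact graph neighborhood $S_0$ of $x_0$ in $S$, inside the image of the ball of half the radius, on which $\|\pi_z-\pi_{x_0}\|\le1/4$. Countably many such neighborhoods cover $S$.

For each integer $N\ge1$, consider the degenerate minima such that $x\in S_0$, $|u|\le N$, and $x$ minimizes $f_u$ among the points of $M$ within distance $1/N$. Divide them into finitely many sets $\Gamma$, in each of which $|\Delta x|<1/(2N)$.

Take two pairs in $\Gamma$, and put $D=\Delta u\cdot\Delta x$. If $y\in M$ and $|y-x|<1/(2N)$, then $f_{\tilde u}(y)\ge f_{\tilde u}(\tilde x)$ and $f_u(\tilde x)\ge f_u(x)$. Hence

$$\Delta u\cdot(y-x)\le D+f_u(y)-f_u(x). \tag{4}$$

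Taking $y=x$ gives (2).

Next write $x=\phi(\xi)$ and take $y=\phi(\xi+te_i)$, where $0<t\le t_0$ and $t_0$ is small, depending only on $\Gamma$. Then $y\in M$ and $|y-x-te_i|\le\eta t$. The derivative of $f_u\circ\phi$ vanishes at $\xi$, so $f_u(y)-f_u(x)\le Ct^{1+\alpha}$. By (4),

$$\Delta u\cdot e_i\le D/t+Ct^\alpha+\eta|\Delta u| .$$

Take $t=\min(t_0,D^{1/(1+\alpha)})$, or let $t\to0$ if $D=0$. Since $D$ is bounded, we get $\Delta u\cdot e_i\le CD^\theta+\eta|\Delta u|$. Exchanging the two pairs gives the same bound for $-\Delta u\cdot e_i$. The choices of $\eta$ and $S_0$ now yield (3).

Q.E.D.

### 2. The Volume Estimate

By (3), the vectors $u$ belonging to a small piece of $S$ form a set that is thin in $k$ directions. We thicken these sets, and use (2) to translate them so that they overlap boundedly. The translation is a version of Minty's map $(x,u)\mapsto u+\kappa x$ [6], with $\kappa$ depending on the scale.

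*Proof of Theorem A.* Fix $\Gamma$ as in Lemma 1, and let $E$ be its projection onto the $u$-coordinate. It suffices to show that $E$ is null. By (1), and since $d<m$, we can choose $\gamma$ with

$$\frac dm(1-\beta)<\gamma<\min\{\alpha(1+\beta),\,1-\beta\}. \tag{5}$$

Let $K$ be a large integer with $K^\gamma\ge2$. *In this proof the constants $C$ are independent of $K$ and $j$.* Put

$$r_j=K^{-j},\qquad L_j=r_j^\gamma,\qquad a_j=L_{j-1}r_j^\beta,\qquad \kappa_j=a_j/r_j .$$

For all sufficiently large $j$, depending on $K$,

$$a_j\le L_j,\qquad (L_{j-1}r_j^{1+\beta})^\theta\le L_j,\qquad \kappa_jr_{j-1}^{1+\beta}\le L_{j-1}. \tag{6}$$

The first and third inequalities follow from $\beta>0$, and the second from $\gamma<\alpha(1+\beta)$. We consider only such $j$.

The grid of half-open cubes of side $r_j$ in $R^d$ induces a finite partition $\mathcal P_j$ of $S_0$, which refines $\mathcal P_{j-1}$. For $P\in\mathcal P_j$ choose $x_P\in P$, and write $\Pi_P,\pi_P,H_P$ for the objects at $x_P$. Define

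$$E_P=\{u\mid (x,u)\in\Gamma\text{ for some }x\in P\},$$

$$B_P(a,L)=\{\xi\in R^n\mid |\Pi_P\xi|<a,\ |\xi-\Pi_P\xi|<L\},$$

$$Y_P=E_P+B_P(a_j,L_j),\qquad U_P=\kappa_jx_P+E_P+B_P(a_j,L_{j-1}).$$

The sets $Y_P$ are open and bounded, and they cover $E$. We shall prove that

$$V_j=\sum_{P\in\mathcal P_j}\operatorname{vol}Y_P$$

tends to zero.

(a) *We have $\operatorname{vol}Y_P\le CK^{-k\gamma}\operatorname{vol}U_P$.*

Suppose two points of $Y_P$ differ by $\tau\in H_P$. The corresponding pairs of $\Gamma$ satisfy $\Delta u-\tau\in B_P(2a_j,2L_j)$. Thus $|\Pi_P\Delta u|\le2a_j$ and $|\Delta u-\tau|\le4L_j$. Also $|\Delta x|\le Cr_j$ and $|\Delta x-\Pi_P\Delta x|\le Cr_j^{1+\beta}$. Therefore

$$\Delta u\cdot\Delta x\le Ca_jr_j+C(|\tau|+L_j)r_j^{1+\beta}\le CL_{j-1}r_j^{1+\beta}\,(1+|\tau|/L_j).$$

By (3) and (6),

$$|\tau|-4L_j\le|\pi_P\Delta u|\le CL_j(1+|\tau|/L_j)^\theta+\tfrac12|\tau|+2L_j .$$

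Since $\theta<1$, this forces $|\tau|\le CL_j$.

Hence each slice of $Y_P$ parallel to $H_P$ has $k$-dimensional measure at most $CL_j^k$. If the slice is nonempty, the corresponding slice of $U_P-\kappa_jx_P$ contains a $k$-ball of radius $L_{j-1}-L_j\ge L_{j-1}/2$. Fubini's theorem gives (a).

(b) *Each point lies in at most $C$ of the sets $U_P$, $P\in\mathcal P_j$.*

Suppose $U_P$ meets $U_{\tilde P}$. Then

$$\kappa_j(x_{\tilde P}-x_P)+\Delta u+\tilde\xi-\xi=0 \tag{7}$$

for two pairs of $\Gamma$ with $x\in P$ and $\tilde x\in\tilde P$, and for some $\xi\in B_P(a_j,L_{j-1})$ and $\tilde\xi\in B_{\tilde P}(a_j,L_{j-1})$.

Let $s=|\Delta x|$, and suppose $s\ge r_j$. By Appendix (1), both $\Delta x-\Pi_P\Delta x$ and $\Delta x-\Pi_{\tilde P}\Delta x$ have norm at most $Cs^{1+\beta}$. Taking the inner product of (7) with $\Delta x$ and using (2), we obtain

$$\kappa_j(s^2-Cr_js)\le2a_js+CL_{j-1}s^{1+\beta}.$$

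Division by $\kappa_js^2$ gives $1\le Cr_j/s+C(r_j/s)^{1-\beta}$. Thus $s\le Cr_j$ in every case. Only $C$ members of $\mathcal P_j$ lie this close to $P$, which proves (b).

(c) *If $P\in\mathcal P_j$ and $P\subseteq Q\in\mathcal P_{j-1}$, then*

$$U_P\subseteq\kappa_jx_Q+E_Q+B_Q(C\kappa_jr_{j-1},\,CL_{j-1}). \tag{8}$$

Indeed, $E_P\subseteq E_Q$. The components of $\kappa_j(x_P-x_Q)$ tangent and normal to $S$ at $x_Q$ have norms at most $C\kappa_jr_{j-1}$ and $C\kappa_jr_{j-1}^{1+\beta}\le CL_{j-1}$. If $\xi\in B_P(a_j,L_{j-1})$, then $|\xi|\le2L_{j-1}$ and

$$|\Pi_Q\xi|\le a_j+Cr_{j-1}^\beta L_{j-1}\le C\kappa_jr_{j-1},$$

because $\kappa_jr_{j-1}=Ka_j=K^{1-\beta}r_{j-1}^\beta L_{j-1}$. This proves (c).

Finally, $\kappa_jr_{j-1}/a_{j-1}=K^{1-\beta-\gamma}\ge1$. So the last summand in (8) is covered by $CK^{d(1-\beta-\gamma)}$ translates of $B_Q(a_{j-1},L_{j-1})$. By (b) and (c),

$$\sum_{P\subseteq Q}\operatorname{vol}U_P\le CK^{d(1-\beta-\gamma)}\operatorname{vol}Y_Q .$$

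Summing over $Q$ and using (a), we get

$$V_j\le CK^{d(1-\beta)-m\gamma}\,V_{j-1}.$$

The exponent is negative by (5). Choose $K$ so that the coefficient is at most $1/2$. Then $V_j\to0$.

Q.E.D.

## III. Examples

In this section $d,k\ge1$, $m=d+k$, and

$$\alpha(1+\beta)<\frac dm(1-\beta). \tag{9}$$

We write points of $R^m$ as $z=(z',z'')\in R^d\times R^k$. We first construct the solutions and optimum values on a Cantor set of perturbations, and then recover the program from them.

### 1. A Cantor Set of Perturbations

Choose a rational $\gamma>0$ slightly smaller than $d(1-\beta)/m$, and put $e=2-\gamma m/d$. By (9) we can arrange that

$$e>1+\beta,\qquad \gamma>\alpha e . \tag{10}$$

Let $T>1$ be a power of $2$ for which $T^\gamma$ and $T^{\gamma k/d}$ are integers. For $j\ge1$ define the integers

$$N_j=T^{\gamma j},\qquad B_j=T^{\gamma kj/d},\qquad A_j=T^j/B_j .$$

Then $N_j^k=B_j^d$, and $A_j\ge N_j$ because $\gamma m/d<1$.

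Let $\varepsilon_j=\varepsilon/j^2$, where $0<\varepsilon\le1/8$ is sufficiently small in terms of $m$. Starting from $a_0=\ell_0=r_0=1$, define new sequences

$$a_j=\frac{1-\varepsilon_j}{A_j}\,a_{j-1},\qquad \ell_j=\frac{1-\varepsilon_j}{N_j}\,\ell_{j-1},\qquad r_j=\frac{\varepsilon_j^3}{T^j}\,r_{j-1},$$

$$\delta_j=\frac{r_ja_j}{\ell_j},\qquad \mu_j=\frac{\varepsilon_j\,r_{j-1}a_{j-1}}{4A_j^2}.$$

We have $a_j\le\ell_j$. Both $r_j$ and $\delta_j$ decrease by a factor of at least $2$ at each step.

Say that a positive sequence $y_j$ has *order* $s$ if $\log y_j/\log T^{-j^2/2}\to s$. Shifting the index does not change the order, nor does a factor whose logarithm is $O(j\log j)$. The orders of our sequences are as follows.

| sequence | $r_j$ | $a_j$ | $\ell_j$ | $\delta_j$ | $\mu_j$ |
|---|---|---|---|---|---|
| order | $1$ | $1-\gamma k/d$ | $\gamma$ | $e$ | $e+\gamma$ |

A sequence is bounded by a constant times any sequence of strictly smaller order. Hence (10) gives

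$$\delta_{j-1}\le Cr_j^{1+\beta},\qquad \ell_{j-1}^{1+1/\alpha}\le C\mu_j . \tag{11}$$

The box of level $0$ is $[-\frac12,\frac12]^m$. Given a box of level $j-1$, divide each of its first $d$ sides into $A_j$ equal parts and each of its last $k$ sides into $N_j$ equal parts. Shrink each resulting closed box about its center by the factor $1-\varepsilon_j$. These are its *children*, of level $j$, and their sides are $a_j$ and $\ell_j$.

Let $E$ be the set of points lying in a box of every level. It is compact, and

$$\operatorname{vol}E=\prod_j(1-\varepsilon_j)^m>0 .$$

For $u\in E$, let $Q_j(u)$ be its box of level $j$, with center $z_j(u)$. Two points *separate at level $j$* if $j$ is the first level at which their boxes differ.

**Lemma 2.** *There are a function $\Phi:E\to R$ and a continuous map $x:E\to R^m$ such that, whenever $u$ and $\tilde u$ separate at level $j$,*

$$\Phi(u)-\Phi(\tilde u)-x(\tilde u)\cdot(u-\tilde u)\ge\mu_j, \tag{12}$$

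$$|x'(u)-x'(\tilde u)|\ge r_j,\qquad |x''(u)-x''(\tilde u)|\le C\delta_{j-1}. \tag{13}$$

*Proof.* In this proof the constants depend only on $m$. For a box $Q$ of level $j-1$ with center $z_Q$, use the coordinates

$$\xi=\left(\frac{z'-z_Q'}{a_{j-1}},\ \frac{z''-z_Q''}{\ell_{j-1}}\right).$$

Let $c=(c',c'')$ be the center of a child $P$ in these coordinates. The component $c''$ takes $N_j^k=B_j^d$ values. Choose a bijection $\sigma$ from these values onto $\{0,1/B_j,\dots,(B_j-1)/B_j\}^d$. Attach to $P$ the affine function

$$\lambda_P(z)=r_{j-1}a_{j-1}\left[c\cdot\xi-\tfrac12|c|^2+\frac{\varepsilon_j^2}{A_j}\,\sigma(c'')\cdot(\xi'-c')\right].$$

Then $|\lambda_P|\le Cr_{j-1}a_{j-1}$ on $Q$, and

$$\nabla\lambda_P=\left(r_{j-1}\Big(c'+\frac{\varepsilon_j^2}{A_j}\sigma(c'')\Big),\ \ \delta_{j-1}c''\right). \tag{14}$$

So $\Lambda_u=\sum_{j\ge1}\lambda_{Q_j(u)}$ converges to an affine function. Put $\Phi(u)=\Lambda_u(u)$ and $x(u)=\nabla\Lambda_u$. The map $x$ is a uniform limit of locally constant maps, hence continuous.

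Let $u,\tilde u$ separate at level $j$. The terms of $\Lambda_u$ and $\Lambda_{\tilde u}$ below level $j$ coincide. By (14), the $R^d$-components of the two gradients of level $j$ differ by at least

$$r_{j-1}\varepsilon_j^2/(A_jB_j)=r_j/\varepsilon_j .$$

All later terms contribute at most $Cr_j$ to this difference. This proves the first part of (13) for small $\varepsilon$. The second part is immediate from (14).

The left side of (12) equals $\Lambda_u(u)-\Lambda_{\tilde u}(u)$. In the coordinates of the common box of level $j-1$, let $c,\tilde c$ be the centers of $Q_j(u),Q_j(\tilde u)$, and let $\xi$ represent $u$. Put $\rho=|c-\tilde c|$, so that $\rho\ge1/A_j$.

If $c_i\ne\tilde c_i$, then $|\xi_i-c_i|\le\frac12(1-\varepsilon_j)|c_i-\tilde c_i|$. Hence

$$\big(c\cdot\xi-\tfrac12|c|^2\big)-\big(\tilde c\cdot\xi-\tfrac12|\tilde c|^2\big)=\tfrac12\rho^2+(c-\tilde c)\cdot(\xi-c)\ge\tfrac12\varepsilon_j\rho^2 .$$

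The two terms containing $\sigma$ are at most $C\varepsilon_j^2\rho/A_j\le C\varepsilon_j^2\rho^2$ in absolute value.

The terms of level greater than $j$ contribute to $\Lambda_u(u)-\Lambda_{\tilde u}(u)$ at most

$$C\big(r_ja_j+r_j|u'-\tilde u'|+\delta_j|u''-\tilde u''|\big) \tag{15}$$

in absolute value. Here

$$a_j+|u'-\tilde u'|\le Ca_{j-1}\rho,\qquad |u''-\tilde u''|\le C\ell_{j-1}(\rho+1/N_j),\qquad \delta_j\ell_{j-1}=r_ja_{j-1}N_j/A_j .$$

Since $N_j\le A_j$ and $1/A_j\le\rho$, the quantity (15) is at most $Cr_ja_{j-1}\rho\le C\varepsilon_j^3r_{j-1}a_{j-1}\rho^2$. Altogether, for small $\varepsilon$,

$$\Lambda_u(u)-\Lambda_{\tilde u}(u)\ge r_{j-1}a_{j-1}\rho^2\big(\tfrac12\varepsilon_j-C\varepsilon_j^2\big)\ge\mu_j .$$

Q.E.D.

By (11) and (13), the set $x(E)$ is the graph of a map $\varphi$ on the compact set $x'(E)$, and $|\varphi(y)-\varphi(\tilde y)|\le C|y-\tilde y|^{1+\beta}$. Prescribe the derivative zero there and apply Appendix (2). This extends $\varphi$ to a Lipschitz $C^{1,\beta}$ map $R^d\to R^k$. Define

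$$g(x)=x''-\varphi(x'). \tag{16}$$

Then $g$ is a Lipschitz $C^{1,\beta}$ submersion, and $g(x(u))=0$ for $u\in E$.

If $u,\tilde u$ separate at level $j$, then $|u-\tilde u|\le\sqrt m\,\ell_{j-1}$. So by (11) there is $c_0>0$ such that

$$\mu_j\ge2c_0|u-\tilde u|^{1+1/\alpha}. \tag{17}$$

### 2. Fixed Constraints

**Theorem B.** *Let $1\le d<m$.*

(a) *If (1) holds, then $\nabla f(S)$ is null for every convex $f\in C^{1,\alpha}(R^m)$ and every $d$-dimensional $C^{1,\beta}$ submanifold $S\subseteq R^m$.*

(b) *If (9) holds, there are such $f$ and $S$ with $\operatorname{vol}\nabla f(S)>0$.*

*Proof.* (a) Locally $S$ is the edge of a corner with $X$ open in $R^m$. By convexity, $(x,\nabla f(x))$ is a degenerate minimum for each $x\in S$. Apply Theorem A.

(b) Let $S=g^{-1}(0)$. We use the extension formula of Azagra, Le Gruyer and Mudarra [2]. Put $l_u(y)=u\cdot y-\Phi(u)$. By (12), (17) and Young's inequality, there is $C_1$ such that for all $y\in R^m$ and $u,\tilde u\in E$,

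$$l_{\tilde u}(y)-l_u(y)\ge2c_0|u-\tilde u|^{1+1/\alpha}+(\tilde u-u)\cdot(y-x(\tilde u))\ge-C_1|y-x(\tilde u)|^{1+\alpha}.$$

Let $f$ be the convex envelope of

$$F(y)=\inf_{u\in E}\{l_u(y)+C_1|y-x(u)|^{1+\alpha}\}.$$

Then $l_u\le f\le F$ for every $u\in E$, so $\nabla f(x(u))=u$. Thus $\nabla f(S)\supseteq E$.

The functions in braces satisfy the second difference bound of Appendix (4) with a common constant. The bound passes to their infimum $F$. It passes to $f$ as well, because $f(y\pm z)\le\sum t_iF(y_i\pm z)$ for every convex combination $y=\sum t_iy_i$. Hence $f\in C^{1,\alpha}$.

Q.E.D.

**Remark.** The number $\operatorname{vol}\nabla f(S)$ is the Monge–Ampère measure of $S$. Theorem B thus gives the threshold at which this measure can charge a $C^{1,\beta}$ submanifold.

### 3. Variable Constraints

In Theorem B the right-hand side is fixed, as it is in Theorem L of [5]. If we give up convexity, the failure persists when the right-hand side is perturbed too.

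**Theorem C.** *If (9) holds, there are $f\in C^{1,\alpha}(R^m)$, a $C^{1,\beta}$ submersion $g:R^m\to R^k$, and a compact set of positive measure in $R^m\times R^k$ with the following property. For every $(u,v)$ in this set, $(Q_v^u)$ has a unique global solution $x$, and*

$$g(x)=v,\qquad \nabla f(x)=u .$$

*Thus all $k$ constraints are active and all their multipliers are zero.*

*Proof.* We keep $E$, $\Phi$, $x(\cdot)$ and the map $g$ of (16).

(a) *The right-hand sides.* Let $s_j$ be the largest integral power of $2$ not exceeding

$$\frac{\mu_j}{4k\ell_{j-1}}=\frac{\varepsilon_j\delta_{j-1}}{16kA_j^2}.$$

Then $s_{j+1}\le s_j/2$, and $s_j$ has order $e$. The compact set

$$V=\{y\in[0,s_1]\mid \operatorname{dist}(y,s_j\mathbb Z)\ge\varepsilon_js_j\text{ for all }j\ge1\}$$

has measure at least $s_1(1-2\sum\varepsilon_j)>0$. Each $y\in V$ is the sum of its digits

$$b_j(y)=s_{j+1}\lfloor y/s_{j+1}\rfloor-s_j\lfloor y/s_j\rfloor\in[0,s_j),\qquad j\ge1 .$$

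Let $\psi(y)$ be the sum of $(\operatorname{length}I)^{1+\alpha}$ over the bounded components $I$ of $R\setminus V$ to the left of $y$. For $i=1,\dots,k$ put

$$\omega_i(u,y)=\sum_{j\ge1}b_j(y)\,\big(u-z_j(u)\big)_{d+i}+C_2\psi(y).$$

Suppose that $\tilde y<y$ belong to $V$ and first differ in digit $j$. A point of $s_{j+1}\mathbb Z$ lies between them, so

$$(\varepsilon_{j+1}s_{j+1})^{1+\alpha}\le\psi(y)-\psi(\tilde y)\le(y-\tilde y)^{1+\alpha}.$$

The series in $\omega_i$ changes by at most $2s_j\ell_j$. This sequence has order $e+\gamma$, which exceeds $e(1+\alpha)$ by (10). Hence, for large $C_2$,

$$0<\omega_i(u,y)-\omega_i(u,\tilde y)\le C(y-\tilde y)^{1+\alpha}. \tag{18}$$

(b) *The tangent planes.* For $\zeta=(u,v)\in E\times V^k$ define

$$x_\zeta=x(u)+(0,v),\qquad W(\zeta)=\Phi(u)+\sum_{i=1}^k\omega_i(u,v_i),\qquad l_\zeta(y)=u\cdot y-W(\zeta).$$

Then $g(x_\zeta)=v$. For $\tilde\zeta=(\tilde u,\tilde v)$ put

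$$D(\zeta,\tilde\zeta)=l_{\tilde\zeta}(x_{\tilde\zeta})-l_\zeta(x_{\tilde\zeta})=W(\zeta)-W(\tilde\zeta)-x_{\tilde\zeta}\cdot(u-\tilde u).$$

We claim that

$$D(\zeta,\tilde\zeta)\ge c_0|u-\tilde u|^{1+1/\alpha}-C|(\tilde v-v)_+|^{1+\alpha}. \tag{19}$$

By (18) it is enough to treat $v=\tilde v$. Let $u,\tilde u$ separate at level $j$. Then $D(\zeta,\tilde\zeta)$ is the left side of (12) plus

$$\sum_{i=1}^k\sum_{t\ge j}b_t(v_i)\,\big(z_t(\tilde u)-z_t(u)\big)_{d+i}.$$

This sum is at most $2ks_j\ell_{j-1}\le\mu_j/2$ in absolute value. So (19) follows from (12) and (17).

(c) *The objective.* Let $s=|x_\zeta-x_{\tilde\zeta}|$. Since $g$ is Lipschitz, $|v-\tilde v|\le Cs$. Moreover

$$D(\zeta,\tilde\zeta)+D(\tilde\zeta,\zeta)=(u-\tilde u)\cdot(x_\zeta-x_{\tilde\zeta}).$$

With (19) this gives $2c_0|u-\tilde u|^{1+1/\alpha}\le|u-\tilde u|s+Cs^{1+\alpha}$, and hence $|u-\tilde u|\le Cs^\alpha$. Each of the two terms $D$ is at least $-Cs^{1+\alpha}$, and their sum is at most $Cs^{1+\alpha}$. Therefore $|D(\zeta,\tilde\zeta)|\le Cs^{1+\alpha}$.

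It follows that $\zeta\mapsto x_\zeta$ is injective, and that Appendix (2) applies on its compact image $Z$. We obtain $f_0\in C^{1,\alpha}$ whose first order Taylor polynomial at $x_\zeta$ is $l_\zeta$. Let $f$ be $f_0$ plus a large multiple of the function of Appendix (3). This does not change the Taylor polynomials on $Z$. If $x_{\tilde\zeta}$ is a point of $Z$ nearest to $y\in R^m$, then

$$f(y)\ge l_{\tilde\zeta}(y)+C_3|y-x_{\tilde\zeta}|^{1+\alpha}, \tag{20}$$

where $C_3$ can be made as large as we wish.

(d) *Global optimality.* Fix $\zeta=(u,v)$. Let $g(y)\le v$, and choose $\tilde\zeta$ as in (20). Then

$$|(\tilde v-v)_+|\le|g(x_{\tilde\zeta})-g(y)|\le C|y-x_{\tilde\zeta}| .$$

By (19), (20) and Young's inequality, for large $C_3$,

$$\begin{aligned}f(y)-l_\zeta(y)&\ge D(\zeta,\tilde\zeta)+(\tilde u-u)\cdot(y-x_{\tilde\zeta})+C_3|y-x_{\tilde\zeta}|^{1+\alpha}\\&\ge\tfrac12c_0|u-\tilde u|^{1+1/\alpha}+|y-x_{\tilde\zeta}|^{1+\alpha}.\end{aligned}$$

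Thus $f_u(y)\ge-W(\zeta)=f_u(x_\zeta)$. Equality requires $y=x_{\tilde\zeta}$ and $\tilde u=u$. In that case $\tilde v\le v$ and $W(u,\tilde v)=W(u,v)$, so $\tilde v=v$ by (18). Hence $x_\zeta$ is the unique global solution, and $\nabla f(x_\zeta)=u$.

Q.E.D.

## IV. Critical Points on a Boundary

Theorem L of [5] concerns all critical points. For these the threshold is simpler, and additional smoothness of the boundary does not lower it. The example below combines a digit coding in the manner of Whitney [9] with the cut-off affine functions used by Alberti [1] to prescribe gradients.

**Theorem D.** (a) *Let $M$ be a corner of type $(m,d)$ and class $(\alpha,\beta)$, and let $f\in C^{1,\alpha}(R^n)$. If $\alpha>d/m$, then for almost every $u$ there is no degenerate pair $(x,u)$.*

(b) *If $1\le d<m$ and $\alpha<d/m$, there is $f\in C^{1,\alpha}(R^m)$ such that the system $\nabla f(x)=u$, $x''=v$ is solvable for a set of $(u,v)\in R^m\times R^{m-d}$ of positive measure.*

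*Proof.* (a) Cover a compact part of $S$ by $Cr^{-d}$ pieces of diameter at most $r$. On each piece, $\nabla f(x)$ and $T_xX$ vary by at most $Cr^\alpha$. The corresponding vectors $u$ in a fixed ball therefore lie within $Cr^\alpha$ of an affine subspace of dimension $n-m$. Their total measure is at most $Cr^{m\alpha-d}$, which tends to zero with $r$.

(b) Put $r_j=2^{-mj}$ and $\varepsilon_j=1/(8j^2)$. The compact set

$$Z=\{y\in[0,1]\mid\operatorname{dist}(y,r_j\mathbb Z)\ge\varepsilon_jr_j\text{ for all }j\ge1\}$$

has positive measure. Fix a bijection

$$\iota:\{0,\dots,2^m-1\}^d\to\{0,\dots,2^d-1\}^m .$$

For $x'\in[0,1)^d$, apply $\iota$ to the vector of $j$-th digits of $x'$ in base $2^m$, and multiply by $2^{-dj}$. Call the result $p_j(x')$. The map $p=\sum_jp_j$ carries Lebesgue measure on $[0,1)^d$ to Lebesgue measure on $[0,1]^m$.

Let $c_j(x)$ be the center of the grid cube of side $r_j$ containing $x$. Choose a smooth $\chi_j$ that equals $1$ near $Z^m$ and vanishes near the faces of these cubes and outside $[0,1]^m$. We may assume $|D^i\chi_j|\le C(\varepsilon_jr_j)^{-i}$ for $i=0,1,2$. The smooth functions

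$$f_j(x)=\chi_j(x)\,p_j(x')\cdot(x-c_j(x))$$

satisfy

$$|f_j|+|\nabla f_j|\le C\varepsilon_j^{-1}2^{-dj},\qquad |D^2f_j|\le C\varepsilon_j^{-2}2^{(m-d)j}.$$

Their $C^{1,\alpha}$ norms are therefore at most $Cj^42^{(m\alpha-d)j}$, and $f=\sum f_j$ belongs to $C^{1,\alpha}$. On $Z^m$ we have $\nabla f(x)=p(x')$. The set $p(Z^d)$ is thus compact, and its measure is at least $\operatorname{vol}Z^d>0$. The system is solvable for all $(u,v)\in p(Z^d)\times Z^{m-d}$.

Q.E.D.

## V. Equality and Inequality Constraints

We now apply these results to the program

$$(R^u_{v,w})\qquad\text{minimize }\{f(x)-u\cdot x\ \text{ subject to }\ g(x)\le v,\ h(x)=w\},$$

where $f:R^n\to R$, $g:R^n\to R^q$, $h:R^n\to R^p$ and $0\le p<n$. Put $m=n-p$.

**Definition.** A feasible point $x$ is *regular* if the gradients of the equality constraints and of the active inequality constraints are linearly independent. It is a *regular critical point* if, in addition, $u-\nabla f(x)$ is a linear combination of these gradients. The coefficients are its multipliers. Its *defect* is the number of active inequality constraints whose multipliers vanish.

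Strict complementary slackness means that the defect is zero.

**Theorem E.** *Let $0<\alpha\le\beta<1$, $f\in C^{1,\alpha}$ and $g,h\in C^{1,\beta}$. Put*

$$k_{\min}=m\left(1-\alpha\,\frac{1+\beta}{1-\beta}\right),\qquad k_{\rm crit}=m(1-\alpha).$$

(a) *For every $(v,w)$ and almost every $u$, each regular local minimum has defect at most $\max(0,k_{\min})$, and each regular critical point has defect at most $k_{\rm crit}$.*

(b) *For each integer $1\le k<k_{\min}$ there is such a program, with $q=k$ and all feasible points regular, that has a unique global solution, of defect $k$, for a set of $(u,v,w)$ of positive measure.*

(c) *For each integer $1\le k<k_{\rm crit}$ there is such a program, with $q=k$ and linear constraints, that has a regular critical point of defect $k$ for a set of $(u,v,w)$ of positive measure.*

*Proof.* (a) Fix disjoint sets $I,J$ of inequality indices, with $|I|=k\ge1$. Let $O$ be the open set on which the gradients of $h,g_I,g_J$ are independent and all the other inequalities are strict. Put

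$$X=\{x\in O\mid h(x)=w,\ g_J(x)=v_J\},\qquad G=g_I-v_I .$$

When nonempty, this defines a corner $M$ of class $(\alpha,\beta)$ contained in the feasible set. Its type is $(m_1,d)$, where $m_1=m-|J|$ and

$$d/m_1=1-k/m_1\le1-k/m .$$

Consider a regular critical point with active set $I\cup J$ whose multipliers vanish on $I$. It gives a degenerate pair, and a degenerate minimum if it is a local minimum of the program. If $k>k_{\min}$, Theorem A excludes such minima for almost every $u$. If $k>k_{\rm crit}$, Theorem D(a) excludes such pairs. There are only finitely many choices of $I$ and $J$.

(b) With $d=m-k$, the condition $k<k_{\min}$ is (9), and it implies $d\ge1$. Take $f$ and $g$ from Theorem C as functions of the first $m$ coordinates, and let $h$ consist of the last $p$ coordinates.

(c) Use Theorem D(b) in the same way, with $g(x)=x''$.

Q.E.D.

For $\beta=\alpha$, the inequality $k_{\min}<1$ reads

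$$m\alpha^2+(2m-1)\alpha-(m-1)>0 .$$

The larger root of this quadratic is $\alpha_m$. Equivalently, $\alpha_m$ solves $\alpha(1+\alpha)/(1-\alpha)=1-1/m$, so it increases to $\sqrt2-1$. We conclude:

**Corollary 3.** *Let $m=n-p\ge2$, and consider programs $(R^u_{v,w})$ with $C^{1,\alpha}$ data.*

(a) *If $\alpha>\alpha_m$, and in particular if $\alpha\ge\sqrt2-1$, then for every $(v,w)$ and almost every $u$, strict complementary slackness holds at all regular local minima.*

(b) *If $\alpha<\alpha_m$, it can fail at a unique and regular global solution for a set of $(u,v,w)$ of positive measure.*

(c) *If $\alpha>1-1/m$, the conclusion of (a) holds at all regular critical points. If $\alpha<1-1/m$, it can fail at such points for a set of $(u,v,w)$ of positive measure.*

## VI. Appendix

(1) *Hölder submanifolds.* A regular level set of a $C^{1,\beta}$ map is a $C^{1,\beta}$ submanifold, by the implicit function theorem. On a small compact graph neighborhood in such a submanifold, the tangent projections satisfy

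$$\|\Pi_x-\Pi_y\|\le C|x-y|^\beta,\qquad |(y-x)-\Pi_x(y-x)|\le C|x-y|^{1+\beta}.$$

(2) *Whitney's extension theorem* ([8], Chapter VI, Theorem 4). Let $Z\subseteq R^m$ be compact. Suppose that affine functions $l_z$, $z\in Z$, satisfy

$$|\nabla l_z-\nabla l_y|\le C|z-y|^\alpha,\qquad |l_z(z)-l_y(z)|\le C|z-y|^{1+\alpha}.$$

Then there is a function on $R^m$, with bounded and globally $\alpha$-Hölder gradient, whose first order Taylor polynomial at each $z\in Z$ is $l_z$.

(3) *Regularized distance* ([8], Chapter VI, Theorem 2). For a nonempty closed set $Z$ there is a smooth function $\varrho$ on its complement, comparable to $\operatorname{dist}(\cdot,Z)$, with $|D^i\varrho|\le C_i\operatorname{dist}(\cdot,Z)^{1-i}$. Consequently $\varrho^{1+\alpha}$, extended by zero, is of class $C^{1,\alpha}$. It is comparable to $\operatorname{dist}(\cdot,Z)^{1+\alpha}$, and its gradient vanishes on $Z$.

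(4) *Second differences.* If $f:R^m\to R$ is convex and

$$f(y+z)+f(y-z)-2f(y)\le C|z|^{1+\alpha}$$

for all $y,z$, then $f\in C^{1,\alpha}$. Indeed, a subgradient $p$ at $y$ satisfies $0\le f(y+z)-f(y)-p\cdot z\le C|z|^{1+\alpha}$, so $f$ is differentiable. For $|z|=|x-y|$, convexity then gives

$$(\nabla f(x)-p)\cdot z\le f(x+z)-f(x)-p\cdot z\le C(2|z|)^{1+\alpha}.$$

## REFERENCES

[1] G. Alberti, "A Lusin Type Theorem for Gradients," *J. Funct. Anal.*, 100 (1991), 110–118.

[2] D. Azagra, E. Le Gruyer and C. Mudarra, "Explicit Formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ Extensions of 1-Jets in Hilbert and Superreflexive Spaces," *J. Funct. Anal.*, 274 (2018), 3003–3032.

[3] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, "Generic Minimizing Behavior in Semialgebraic Optimization," *SIAM J. Optim.*, 26 (2016), 513–534.

[4] D. Drusvyatskiy and A. S. Lewis, "Generic Nondegeneracy in Convex Optimization," *Proc. Amer. Math. Soc.*, 139 (2011), 2519–2527.

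[5] O. Fujiwara, "Morse Programs," Cowles Foundation Discussion Paper No. 539, Yale University, 1979.

[6] G. J. Minty, "Monotone (Nonlinear) Operators in Hilbert Space," *Duke Math. J.*, 29 (1962), 341–346.

[7] J. E. Spingarn and R. T. Rockafellar, "The Generic Nature of Optimality Conditions in Nonlinear Programming," *Math. Oper. Res.*, 4 (1979), 425–430.

[8] E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, 1970.

[9] H. Whitney, "A Function Not Constant on a Connected Set of Critical Points," *Duke Math. J.*, 1 (1935), 514–517.
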